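# Spectra of Genetic Kernels and Restricted Maximum Likelihood Estimation of Heritability under the Coalescent with Recombination

Claude

*Autonomous unpublished manuscript*

**Abstract**

High-dimensional theory for restricted maximum likelihood (REML) in kernel linear mixed models usually starts from independent genotypes and the Marchenko–Pastur law. We start instead from the neutral, constant-size coalescent with mutation rate $\theta\ge1$ and recombination rate $\rho$, under which $n$ sequenced haploid or diploid individuals carry $p\sim\theta\log n$ variants. The trait follows a correctly specified Gaussian mixed model. For weak recombination, we show that the ordered eigenvalues of the linkage disequilibrium matrix follow Zipf's law $\theta/k$ over an explicit range and, if $\theta=o(n)$, end in a plateau at one of length $\theta\log(n/\theta)$. This gives a closed formula for the asymptotic variance of REML with the product kernel. In the linear regime $n/p\to\tau$ with $\rho=O(\theta)$, the spectral distribution of that kernel collapses to zero. REML nevertheless remains consistent and asymptotically normal there for product kernels with weights bounded above and below, power-series kernels with a linear term, and completely monotone distance kernels. For these product kernels, the optimal rate is $\{\log n/(n\log\log n)\}^{1/2}$ rather than $n^{-1/2}$. With dense mutation and weak recombination, allele-frequency weights can slow the optimal rate to $n^{-1/4}$.

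**Keywords:** restricted maximum likelihood; kernel matrix; coalescent; linkage disequilibrium; random matrix theory

**MSC:** 62F12; 60B20; 92D10

## 1. Introduction

The heritability explained by a gene or a chromosomal region is commonly estimated by collecting its single-nucleotide polymorphisms (SNPs) into a kernel matrix $\mathbf K$ and fitting

$$\mathbf y=\mathbf X\boldsymbol\beta+\mathbf a+\boldsymbol\epsilon,\qquad \mathbf a\sim\mathcal N_n(\mathbf 0,\sigma_a^2\mathbf K),\quad \boldsymbol\epsilon\sim\mathcal N_n(\mathbf 0,\sigma_\epsilon^2\mathbf I_n),\tag{1}$$

with $\mathbf a$ and $\boldsymbol\epsilon$ independent [1]. The accuracy of the REML estimator is governed by the eigenvalues of $\mathbf K$. A theory of REML therefore needs a model for the genotypes.

Jiang et al. [2] took independent entries and proved consistency when $n$ and the number $p$ of SNPs are proportional. Related results appear in [3–5]. Shen and Lu [6] extended this approach to weighted product, inner-product and Euclidean distance kernels. They noted that real SNPs are in linkage disequilibrium (LD), and expected their conclusions for product kernels to survive because the Marchenko–Pastur law should still hold.

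Other work conditions on the spectrum [7] or describes LD by a covariance matrix of the SNPs [8,9]. In population genetics, LD is a consequence of shared ancestry, and the connection between kernels and genealogies has been developed in [10–12]. We know of no earlier derivation of the large-sample spectrum of the kernel, or of the rate of REML, under the coalescent.

This paper provides both. The expectation of [6] turns out to be right about consistency, although the proposed reason fails. In the linear regime, with recombination at most comparable to mutation, the product kernel has rank $o(n)$ and no estimator converges at rate $n^{-1/2}$.

The analysis rests on one observation. After standardization, the mutations of a given age and position contribute on average an orthogonal projection to the kernel. Along one genealogy these projections are nested, so the eigenvalues of their integral are coalescence times. Across genealogies, the trace of a product of two projections is at most the smaller rank. This bounds the total LD at every recombination rate, without any two-locus sampling formula. The diagonalization of nested averaging operators is familiar in ultrametric analysis [13].

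Section 2 describes the model and states the theorems. Section 3 evaluates them in the main regimes, and Section 4 discusses their limits. All proofs are in Appendix A.

**Notations:** The eigenvalues of a positive semi-definite matrix $\mathbf B$ are $\mu_1(\mathbf B)\ge\mu_2(\mathbf B)\ge\cdots$, continued by zeros. We put $\operatorname{dist}(\mathbf B,\mathbf B')^2=\sum_j\{\mu_j(\mathbf B)-\mu_j(\mathbf B')\}^2$. For matrices of equal size, the Hoffman–Wielandt inequality gives $\operatorname{dist}(\mathbf B,\mathbf B')\le\|\mathbf B-\mathbf B'\|_F$. The matrix $f[\mathbf B]$ is obtained by applying $f$ entrywise. We write $U_n\asymp_pV_n$ if $U_n/V_n$ and $V_n/U_n$ are bounded in probability. The constant $C$ may change between lines.

## 2. Materials and Methods

### 2.1. The REML Estimator and Its Information

Model (1) is assumed to hold conditionally on the genotypes and $\mathbf X$, with fixed $\sigma_a^2,\sigma_\epsilon^2>0$. The matrix $\mathbf X$ has bounded rank $q$ and may depend on the genotypes, for example through principal components. Put $\gamma=\sigma_a^2/\sigma_\epsilon^2$ and $h=\gamma/(1+\gamma)$. When $\operatorname{tr}\mathbf K=n$, $h$ is the heritability.

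Let $\nu=n-q$, and let $\mathbf A\in\mathbb R^{n\times\nu}$ satisfy $\mathbf A^T\mathbf X=\mathbf 0$ and $\mathbf A^T\mathbf A=\mathbf I_\nu$. The REML estimator is any global maximizer of the likelihood of $\mathbf A^T\mathbf y$ over nonnegative variance components with nonsingular covariance. Define

$$x_i=\frac{\gamma\mu_i(\mathbf A^T\mathbf K\mathbf A)}{1+\gamma\mu_i(\mathbf A^T\mathbf K\mathbf A)},\qquad J_n=\sum_{i=1}^\nu(x_i-\bar x)^2.$$

**Lemma 1.** *Suppose that $J_n\to\infty$ in probability. Then the REML estimator exists with probability tending to one, both estimated variance components are consistent, and*

$$\sqrt{\frac{J_n}{2}}\;\frac{\hat h-h}{h(1-h)}\xrightarrow{d}\mathcal N(0,1).\tag{2}$$

The form of this variance is known [7,14]. Global maximizers need more care than roots of the likelihood equations [15], and our spectra are unbounded, so we include a proof. The main task is to evaluate $J_n$.

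### 2.2. A Review on the Coalescent with Recombination

Let $d\in\{1,2\}$ be the ploidy and $N=dn$ the number of sampled haplotypes. The region is $[0,1]$. The parameters $\theta\ge1$ and $\rho\ge0$ may depend on $n$. Both are proportional to the physical length of the region.

The ancestral recombination graph [16,17] starts from $N$ lineages and runs backward in time. Each pair of lineages merges at rate 1. Each lineage splits at rate $\rho/2$ at a uniform breakpoint, and positions on the two sides follow different parents. Each lineage also mutates at rate $\theta/2$ at a uniform position.

Let $\Pi_t(u)$ be the partition of the haplotypes by their ancestor at position $u$ and time $t$, and let $N_t(u)$ be its number of blocks. A mutation is a SNP if some but not all haplotypes inherit it. Given the graph, the SNPs form a Poisson process on the triples $(u,t,b)$ with $b\in\Pi_t(u)$ and $|b|<N$, of intensity $(\theta/2)\,du\,dt$ for each block.

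We use three standard facts [18,19].

- **(F1)** At each position, $\Pi_t(u)$ is Kingman's coalescent. Given this tree, recombinations fall on its lineages as a Poisson process of rate $\rho/2$. The first time $T_j$ with $j$ blocks has mean $2/j-2/N$ and variance at most $C/j^3$. The total branch length has mean $2a_N$, where $a_N=\sum_{i<N}1/i$, and variance at most $C$.
- **(F2)** Given $N_t(u)=j$, the block sizes in random order are uniform over the compositions of $N$ into $j$ positive parts.
- **(F3)** Freeze each lineage of Kingman's coalescent at rate $\vartheta/2$. The classes of haplotypes frozen together are distributed as the classes of equal values among $N$ labels drawn independently with probabilities $V_j\prod_{i<j}(1-V_i)$, $j\ge1$. Here the $V_j$ are independent $\mathrm{Beta}(1,\vartheta)$ variables.

Let SNP $s$ have carrier set $b_s$, count $c_s=|b_s|$ and frequency $\pi_s=c_s/N$. Each individual consists of $d$ consecutive haplotypes, which gives a genotype vector $\mathbf g_s\in\{0,\dots,d\}^n$. Let $\mathbf z_s$ be $\mathbf g_s$ centered and scaled to unit length, with $\mathbf z_s=\mathbf 0$ if $\mathbf g_s$ is constant. Define

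$$\mathbf R=\sum_{s=1}^p\mathbf z_s\mathbf z_s^T,\qquad \mathbf K_1=\frac np\mathbf R,\qquad \mathbf K_w=\frac np\sum_{s=1}^pw_s\mathbf z_s\mathbf z_s^T.$$

The nonzero eigenvalues of $\mathbf R$ are those of the LD matrix, that is, the sample correlation matrix of the SNPs. The matrices $\mathbf K_1$ and $\mathbf K_w$ are the standardized product and weighted product kernels. The weights may depend on the genotypes.

Let $p_t$ and $\mathbf R_t$ be defined like $p$ and $\mathbf R$ from the SNPs of age at most $t$.

**Lemma 2.** *For $0<t\le1$:*

1. $\mathbb EN_t(u)\le1+N/(1+Nt/2)\le3/t$.
2. $\mathbb Ep_t\le C\theta\log(1+nt)$, $\ \mathbb E(p-p_t)\le\theta\{3+\log(1/t)\}$, *and*
$$\mathbb E|p_t-\theta\log(1+nt)|\le C\theta+C\sqrt{\theta\log(1+nt)}.$$
*In particular, $p/(\theta\log n)\to1$ in probability.*
3. $\mathbb E\operatorname{rank}(\mathbf R-\mathbf R_t)\le3/t+C\rho\log(1+nt)$.
4. *The expected number of SNPs older than $t$ with frequency at most $y$ is at most $4\theta y/t$.*

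### 2.3. The Spectrum of the Product Kernel

Consider the orthogonal projections

$$\mathbf P_{t,u}=\sum_{b\in\Pi_t(u),\ |b|<N}\frac{\mathbf 1_b\mathbf 1_b^T}{|b|},$$

and for $0<t_0\le t_1\le1$ put $\mathbf B^*=\frac\theta2\int_{t_0}^{t_1}\mathbf P_{t,0}\,dt$. The projections decrease with $t$. With $T_j$ referring to the tree at position 0, it follows that

$$\mu_j(\mathbf B^*)=\frac\theta2\{\min(T_{j-1},t_1)-t_0\}_+,\qquad 2\le j\le N.\tag{3}$$

The next lemma says that young SNPs act as orthogonal vectors, while older SNPs reproduce the coalescence times.

**Lemma 3.** *Uniformly in $n,\theta,\rho,t_0,t_1$,*

$$\operatorname{dist}(\mathbf R_{t_1},\mathbf B^*\oplus\mathbf I_{p_{t_0}})^2=O_p\Big(\theta^2t_0+\frac1{t_0}+\theta\log\frac{t_1}{t_0}+\rho\theta^2(t_1-t_0)^2+\theta^2t_1^2+\frac{\theta^2\log^2(1+nt_1)}n\Big).$$

Write $\ell=\log(1+n/\theta)$.

**Theorem 1.**

*(a) (Plateau.) Let $\theta=o(n)$ and fix $\varepsilon\in(0,1)$.*

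- *For every $\rho$, at least $\{1-o_p(1)\}\theta\ell$ eigenvalues of $\mathbf R$ exceed $1-\varepsilon$.*
- *If $\rho=O(\theta)$, then $\operatorname{rank}\mathbf R\asymp_p\theta\ell=o(n)$.*
- *If $\rho=o(\theta)$ or $\theta=n^{o(1)}$, then the rank of $\mathbf R$ and its number of eigenvalues in $[1-\varepsilon,1+\varepsilon]$ are both $\{1+o_p(1)\}\theta\ell$.*

*(b) (Zipf's law.) If $k\to\infty$, $k=o(\min(\theta,n))$ and $\rho\log(n/k)=o(k)$, then $k\,\mu_k(\mathbf R)/\theta\to1$ in probability.*

### 2.4. REML Estimators under the Coalescent

#### 2.4.1. Product Kernels

Define

$$k_n=\frac{\gamma n\theta}{\gamma n+\theta\log n},\qquad M_n=k_n+\frac{k_n^2}{\theta}\log\Big(1+\frac n\theta\Big),\qquad r_n=\min\Big\{\rho\log\Big(1+\frac n{k_n}\Big),\ \theta\log(2\theta)\Big\}.$$

The two terms of $M_n$ come from Zipf's law and from the plateau. The quantity $r_n$ bounds the contribution of recombination. We always have $M_n\to\infty$ and $M_n=o(n)$.

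We say that a rate $\varepsilon_n$ *cannot be improved* if no estimator of $h$ has error $o_p(\varepsilon_n)$ both at $\sigma_a^2$ and at $\sigma_a^2(1+\varepsilon_n)$, with the other parameters held fixed.

**Theorem 2.**

*(a) Let $r_n=O(M_n)$ and $\mathbf K=\mathbf K_w$, with $w_-\le w_s\le1$ for a constant $w_->0$. Then $J_n\asymp_pM_n$ and (2) holds. The rate $M_n^{-1/2}$ cannot be improved. For $\mathbf K=\mathbf K_1$, moreover, $J_n\ge\{1-o_p(1)\}M_n$.*

*(b) Let $r_n=o(M_n)$ and $\mathbf K=\mathbf K_1$. Then $J_n/M_n\to1$ in probability and*

$$\sqrt{M_n}\,(\hat h-h)\xrightarrow{d}\mathcal N\big(0,\,2h^2(1-h)^2\big).$$

*No regular estimator has a smaller asymptotic variance.*

#### 2.4.2. Allele-Frequency Weights

Effect variances are often modeled as a power of heterozygosity [20]. Such weights are not bounded below, and they change the exponent of the rate.

**Theorem 3.** *Fix $a\in(0,1]$. Let $w_s=\{\pi_s(1-\pi_s)\}^a$ and $\mathbf K=n\sum_sw_s\mathbf z_s\mathbf z_s^T/\sum_sw_s$. Put $k=n^{1/(1+a)}$, and assume $k=o(\theta)$ and $\rho\log n=o(k)$. Then $J_n\asymp_pk$ and (2) holds. The resulting rate $n^{-1/(2+2a)}$ cannot be improved.*

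For haploids, $a=1$ gives the product kernel of centered, unstandardized genotypes. Its rate is $n^{-1/4}$.

#### 2.4.3. Inner-Product and Euclidean Distance Kernels

Consistency holds for all three kernel classes of [6], with no restriction on the ratio $\rho/\theta$.

**Theorem 4.** *Assume $(\theta+\rho)^d=o(n^2)$, and let $\mathbf K$ be one of the following.*

1. *$\mathbf K_w$, with $w_-\le w_s\le1$ for a constant $w_->0$.*
2. *$f[\mathbf K_1]$, where $f$ is entire with nonnegative Taylor coefficients and $f'(0)>0$.*
3. *The matrix with entries $f(K_{1,ii}+K_{1,jj}-2K_{1,ij})$, where $f$ is nonconstant, completely monotone and continuous on $[0,\infty)$. In this case assume also that $\theta\ge n^c$ for some $c>0$.*

*Then $J_n\to\infty$ in probability. Hence REML is consistent and (2) holds.*

## 3. Results

We first return to the regime of [2,6].

**Corollary 1.** *Let $n/(\theta\log n)\to\tau\in(0,\infty)$, so that $n/p\to\tau$ in probability, and let $\rho=O(\theta)$. For either ploidy:*

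1. *The empirical spectral distribution of $\mathbf K_1$ converges in probability to the point mass at zero.*
2. *REML is consistent and satisfies (2) for every kernel in Theorem 4.*
3. *For product kernels with weights in $[w_-,1]$, the rate of REML is $\{\log n/(n\log\log n)\}^{1/2}$, and it cannot be improved.*

Indeed, here $k_n\asymp\theta\asymp n/\log n$ and $\ell\sim\log\log n$. Thus $r_n=O(M_n)$, and Theorems 1, 2 and 4 apply.

Table 1 evaluates Theorem 2(b) in four regimes.

**Table 1.** Information for $\mathbf K_1$. The asymptotic variance of $\hat h$ is $2h^2(1-h)^2/J_n$.

| Mutation | Recombination | Asymptotic value of $J_n$ |
|---|---|---|
| $\theta=n^{o(1)}$ | any $\rho$ | $\theta\log n$ |
| $\theta=n^b$, $0<b<1$ | $\rho=o(\theta)$ | $(1-b)\,p$ |
| $n/p\to\tau$ | $\rho=o(\theta)$ | $\dfrac{\tau\gamma^2}{(1+\tau\gamma)^2}\dfrac{n\log\log n}{\log n}$ |
| $p/(n\log\log n)\to\infty$ | $\rho=o\Big(\dfrac n{\log n\,\log\log n}\Big)$ | $\dfrac{\gamma n}{\log n}$ |

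The first row includes a fixed gene, for which the standard error decreases only like $(\log n)^{-1/2}$. The last row shows that LD can also help. With independent standardized entries of bounded fourth moment, $\mathbb E\|\mathbf K-\mathbf I_n\|_F^2=O(n^2/p)$, so the information stays bounded once $p\ge n^2$. Under a weakly recombining genealogy it is asymptotic to $\gamma n/\log n$, however large $p$ becomes.

## 4. Discussion

Under the coalescent, the number of SNPs is not a reliable measure of the information about heritability. With weak recombination and $p=O(n)$, almost all of the information comes from mutations younger than $1/\theta$. With much denser mutation, it comes from the coalescence times.

Several questions remain. First, when $\rho$ and $\theta$ are comparable and grow polynomially with $p=O(n)$, we determine the order of $J_n$ but not its constant. Our upper bound allows one dimension for each recent recombination, and a sharp constant would require the sizes of the corresponding eigenvalues. The limit (2) holds regardless.

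Second, for nonlinear kernels we prove that $J_n$ diverges but do not find its order. We also do not claim that the condition $(\theta+\rho)^d=o(n^2)$ is necessary.

Finally, we use all segregating sites in a neutral population of constant size, together with a correctly specified Gaussian trait model. Recent population growth or a frequency filter would change the supply of young variants and hence the plateau.

## Appendix A. Mathematical Proofs of the Main Results

### Appendix A.1. Proof of Lemma 1

**Proof.** By conditioning and passing to subsequences, we may take the $x_i$ deterministic with $J=J_n\to\infty$. For a candidate ratio $\gamma e^\omega$, put

$$x_i(\omega)=\frac{e^\omega x_i}{1-x_i+e^\omega x_i}.$$

Let $\boldsymbol\eta(\omega)$ be the vector with entries $\log(1-x_i+e^\omega x_i)$, centered to have sum zero. Then $\eta_i'=x_i(\omega)-\bar x(\omega)$ and $\|\boldsymbol\eta'(0)\|^2=J$.

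In the eigenbasis, the candidate variances divided by the true ones are $e^{\alpha+\eta_i(\omega)}$, where $\alpha\in\mathbb R$ is a scale parameter. The log-likelihood ratio is

$$\Lambda(\alpha,\omega)=-\frac12\sum_i\{\alpha+\eta_i+\zeta_i^2-\xi_i^2\},\qquad\zeta_i^2=\xi_i^2e^{-\alpha-\eta_i},$$

where the $\xi_i$ are independent standard normal variables. Its derivatives are

$$\Lambda_\alpha=\tfrac12\sum_i(\zeta_i^2-1),\qquad\Lambda_\omega=\tfrac12\sum_i\eta_i'(\zeta_i^2-1),\qquad\Lambda_{\alpha\omega}=-\Lambda_\omega.$$

*Step 1: a bound on the supremum.* We control a power of the likelihood ratio through its derivatives, in the manner of [21]. Since $v\mapsto\log\cosh\sqrt v$ is concave and vanishes at zero,

$$\mathbb Ee^{\Lambda/2}=\prod_i\cosh\Big(\frac{\alpha+\eta_i}2\Big)^{-1/2}\le\cosh\Big(\frac12\sqrt{\nu\alpha^2+\|\boldsymbol\eta\|^2}\Big)^{-1/2}.$$

Let $F=e^{3\Lambda/4}$. For any random variable $Y$, the Cauchy–Schwarz inequality gives $\mathbb E|FY|\le(\mathbb Ee^{\Lambda/2})^{1/2}(\mathbb Ee^\Lambda Y^2)^{1/2}$. Under the measure with density $e^\Lambda$, the $\zeta_i$ are independent standard normal variables. Therefore

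$$\mathbb E|F_\alpha|\le C\sqrt\nu\,e^{-(\sqrt\nu|\alpha|+\|\boldsymbol\eta\|)/12},\qquad\mathbb E|F_{\alpha\omega}|\le C\sqrt\nu\,\|\boldsymbol\eta'\|\,e^{-(\sqrt\nu|\alpha|+\|\boldsymbol\eta\|)/12}.$$

As $F\to0$ when $\alpha\to\infty$, integration in $\alpha$ and $\omega$ yields, for $\varepsilon>0$,

$$\mathbb E\sup_{\alpha,\ |\omega|\ge\varepsilon}F\le C\sum_\pm e^{-\|\boldsymbol\eta(\pm\varepsilon)\|/12}+C\int_{|\omega|\ge\varepsilon}\|\boldsymbol\eta'\|e^{-\|\boldsymbol\eta\|/12}\,d\omega.\tag{A1}$$

*Step 2: the bound tends to zero.* Each nonzero difference $x_i(\omega)-x_j(\omega)$ has constant sign and logarithmic derivative $1-x_i(\omega)-x_j(\omega)\in[-1,1]$. Its integral from 0 is $\eta_i-\eta_j$. Centered vectors satisfy $\mathbf v^T\mathbf w=(2\nu)^{-1}\sum_{i,j}(v_i-v_j)(w_i-w_j)$. With $e_0=1-e^{-\varepsilon}$, we obtain for $|\omega|\ge\varepsilon$

$$\|\boldsymbol\eta\|\ge e_0\max(\|\boldsymbol\eta'\|,\sqrt J),\qquad\operatorname{sign}(\omega)\,\boldsymbol\eta^T\boldsymbol\eta'\ge e_0\|\boldsymbol\eta'\|^2.\tag{A2}$$

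The first term of (A1) thus tends to zero. Three kinds of set cover the domain of the integral.

- Where the $x_i(\omega)$ have range at least $1/8$, we have $\|\boldsymbol\eta'\|\le12\|\boldsymbol\eta'\|^2$. By (A2), the substitution $v=\|\boldsymbol\eta\|$ bounds this part by $(24/e_0)\int_{e_0\sqrt J}^\infty ve^{-v/12}\,dv$.
- The sets where all $x_i(\omega)\le1/4$, or all $x_i(\omega)\ge3/4$, are half-lines or empty. On each, $\|\boldsymbol\eta'\|$ is monotone and at most twice the absolute value of its derivative. The substitution $v=\|\boldsymbol\eta'\|$ bounds each part by $2\int_0^\infty e^{-e_0\max(v,\sqrt J)/12}\,dv$.
- The set where all $x_i(\omega)\in[1/8,7/8]$ has length at most $2\log7$. On it the integrand tends to zero uniformly, by (A2).

All three bounds vanish as $J\to\infty$. Boundary parameters are limits of interior ones, and $\Lambda(0,0)=0$. Hence a maximizer exists with probability tending to one, and $\hat\omega\to0$ in probability. Also,

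$$\frac{\hat\sigma_\epsilon^2}{\sigma_\epsilon^2}=\frac1\nu\sum_i\frac{\xi_i^2}{1-x_i+e^{\hat\omega}x_i}\xrightarrow{p}1.$$

*Step 3: asymptotic normality.* The equation $\Lambda_\omega=0$ reads $\sum_iv_i(\hat\omega)\xi_i^2=0$, where

$$v_i(\omega)=\eta_i'(\omega)\{1+(e^{-\omega}-1)x_i(\omega)\},\qquad\sum_iv_i(\omega)=(e^{-\omega}-1)\|\boldsymbol\eta'(\omega)\|^2.$$

By Step 2, $\|\boldsymbol\eta'(\omega)\|^2/J\in[e^{-2|\omega|},e^{2|\omega|}]$. The derivatives of $x_i(\omega)$ are fixed polynomials in $x_i(\omega)$, hence Lipschitz functions of it. Thus $\|\mathbf v'\|+\|\mathbf v''\|\le C\sqrt J$ on $[-1,1]$. Integrating $\mathbf v''$ gives

$$\sup_{|\omega|\le1}\Big|\sum_iv_i'(\omega)(\xi_i^2-1)\Big|=O_p(\sqrt J).$$

Consequently $\hat\omega J\{1+o_p(1)\}=\sum_i(x_i-\bar x)(\xi_i^2-1)$. The right side has variance $2J$ and coefficients bounded by one. Lyapunov's theorem and the delta method give (2). $\square$

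### Appendix A.2. Proof of Lemma 2

**Proof.** (1) The function $m(t)=\mathbb EN_t-1$ satisfies $m'=-\mathbb EN_t(N_t-1)/2\le-m^2/2$. Integrating gives the bound.

(2) Let $L_t=\int_0^tN_v\mathbb I_{\{N_v>1\}}\,dv$ at a fixed position. Part 1 gives $\mathbb EL_t\le t+2\log(1+nt)$.

The conditional mean of the total length, given the tree up to time $t$, is $L_t+2a_{N_t}$. By (F1) it has mean $2a_N\ge2\log N$ and bounded variance. Also $a_j\le1+\log j\le\log(1/t)+tj$. Hence $L_t\ge2\log(Nt)-Y$ for some $Y\ge0$ with $\mathbb EY\le C$.

Together with the upper bound on the mean, this gives $\mathbb E|L_t-2\log(1+nt)|\le C$ when $nt>1$. When $nt\le1$, the upper bound alone suffices. Given the graph, $p_t$ is Poisson with mean $(\theta/2)\int_0^1L_t(u)\,du$, which proves the two statements about $p_t$. Finally, $\mathbb E(p-p_t)=\theta\,\mathbb Ea_{N_t}\le\theta\{\log(1/t)+3\}$.

(3) This is a linear version of the haplotype count in [22]. The carrier vector of a SNP older than $t$ lies in the span of $\{\mathbf 1_b:b\in\Pi_t(u),\ u\in[0,1]\}$. It suffices to bound the dimension of that span.

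Move $u$ from 0 to 1. Breakpoints are almost surely distinct. When $u$ crosses one, the set $D$ of haplotypes whose paths pass through that recombination changes ancestor as a whole, and no other haplotype changes ancestor. The new block indicators lie in the span of the previous ones and $\mathbf 1_D$.

The dimension is therefore at most $N_t(0)$ plus the number of recombinations before time $t$ with $D\ne\emptyset$. That number has mean $(\rho/2)\int_0^t\mathbb EN_v\,dv\le C\rho\log(1+nt)$.

(4) By (F2), given $N_v=j\ge2$, a randomly chosen block has any specified size with probability at most $(j-1)/(N-1)$. The required expectation is at most

$$\frac{\theta yN}{N-1}\int_t^\infty\mathbb E\frac{N_v(N_v-1)}2\,dv=\frac{\theta yN}{N-1}(\mathbb EN_t-1)\le\frac{4\theta y}t.\qquad\square$$

### Appendix A.3. Proof of Lemma 3

**Proof.** Put $\mathbf e_s=\mathbf 1_{b_s}/\sqrt{c_s}$, and let $\mathbf B_t$ be the sum of $\mathbf e_s\mathbf e_s^T$ over SNPs of age at most $t$. All bounds below follow from Markov's inequality with absolute constants, which gives the uniformity.

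*Step 1: young SNPs.* The Gram matrix of the $\mathbf e_s$ of age at most $t_0$ has unit diagonal and the same nonzero eigenvalues as $\mathbf B_{t_0}$. The second factorial moment formula for a Poisson process gives

$$\mathbb E\sum_{s\ne s'}(\mathbf e_s^T\mathbf e_{s'})^2=\frac{\theta^2}4\,\mathbb E\int_{[0,1]^2}\int_{[0,t_0]^2}\operatorname{tr}(\mathbf P_{t,u}\mathbf P_{t',u'})\,dt\,dt'\,du\,du'.$$

The trace is at most the rank of the older projection, whose mean is at most $3/\max(t,t')$. Hence

$$\mathbb E\operatorname{dist}(\mathbf B_{t_0},\mathbf I_{p_{t_0}})^2\le\tfrac32\theta^2t_0.\tag{A3}$$

*Step 2: intermediate SNPs.* Given the graph, $\mathbf B_{t_1}-\mathbf B_{t_0}$ has mean $(\theta/2)\int_0^1\int_{t_0}^{t_1}\mathbf P_{t,u}\,dt\,du$. Its expected squared Frobenius distance from this mean is $\mathbb E(p_{t_1}-p_{t_0})\le\frac32\theta\log(t_1/t_0)$.

Fix $t$, and let $U$ be the set of haplotypes whose ancestral path meets no recombination before time $t$. All the partitions $\Pi_t(u)$ agree on $U$. Let $\mathbf P^U$ project onto the span of the indicators of these common restricted blocks. Let $\bar{\mathbf P}_{t,u}$ be $\mathbf P_{t,u}$ with the block of size $N$ included, if there is one. Then

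$$\operatorname{tr}(\bar{\mathbf P}_{t,u}\mathbf P^U)=\sum_{b\in\Pi_t(u)}\frac{|b\cap U|}{|b|},\qquad\|\bar{\mathbf P}_{t,u}-\mathbf P^U\|_F^2\le2\sum_{b\in\Pi_t(u)}\Big(1-\frac{|b\cap U|}{|b|}\Big).$$

Given the tree at $u$, each haplotype belongs to $U$ with probability $e^{-\rho t/2}$, by (F1). The last bound therefore has mean at most $\rho t\,\mathbb EN_t\le3\rho$. It follows that $\mathbb E\|\mathbf P_{t,u}-\mathbf P_{t,0}\|_F^2\le C(1+\rho)$. By Minkowski's inequality,

$$\mathbb E\|\mathbf B_{t_1}-\mathbf B_{t_0}-\mathbf B^*\|_F^2\le C\theta\log(t_1/t_0)+C(1+\rho)\theta^2(t_1-t_0)^2.\tag{A4}$$

*Step 3: separating the two parts.* Let $\mathbf P=\mathbf P_{t_0,0}$ and $\mathbf B'=(\mathbf I-\mathbf P)\mathbf B_{t_0}(\mathbf I-\mathbf P)$. Then

$$\|\mathbf B_{t_0}-\mathbf B'\|_F^2\le2\operatorname{tr}(\mathbf P\mathbf B_{t_0}^2)\le2\sum_{j\le\operatorname{rank}\mathbf P}\mu_j(\mathbf B_{t_0})^2\le4N_{t_0}(0)+4\operatorname{dist}(\mathbf B_{t_0},\mathbf I_{p_{t_0}})^2.$$

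Since $\mathbf B^*=\mathbf P\mathbf B^*\mathbf P$, the matrices $\mathbf B^*$ and $\mathbf B'$ have orthogonal ranges. Matching eigenvalues in decreasing order minimizes their squared distance, so

$$\operatorname{dist}(\mathbf B^*+\mathbf B',\mathbf B^*\oplus\mathbf I_{p_{t_0}})\le\operatorname{dist}(\mathbf B',\mathbf I_{p_{t_0}}).$$

With (A3) and (A4), this proves the lemma with $\mathbf B_{t_1}$ in place of $\mathbf R_{t_1}$.

*Step 4: pairing and standardization.* Sums in this step run over SNPs of age at most $t_1$. The block sizes at any time sum to $N$, so $\mathbb E\sum_sc_s\le\theta nt_1$.

Let $\mathbf f_s$ be the centered version of $\mathbf g_s/\sqrt{c_s}$. Let $\mathbf S=\mathbf 0$ if $d=1$. If $d=2$, let $\mathbf S$ be the permutation matrix that swaps the two haplotypes of each individual. Then

$$\mathbf f_s^T\mathbf f_{s'}=\mathbf e_s^T\mathbf e_{s'}+\mathbf e_s^T\mathbf S\mathbf e_{s'}-\frac{\sqrt{c_sc_{s'}}}n.\tag{A5}$$

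The matrix formed by the last term has Frobenius norm $\sum_sc_s/n=O_p(\theta t_1)$.

By exchangeability, the pairing may be taken uniform and independent of the haplotypes. A specified pair is matched with probability $1/(N-1)$, and two disjoint pairs are both matched with probability $1/\{(N-1)(N-3)\}$. Averaging over the pairing gives

$$\mathbb E\,\mathbf e_s^T\mathbf S\mathbf e_s\le\frac{c_s}n,\qquad\mathbb E(\mathbf e_s^T\mathbf S\mathbf e_{s'})^2\le\frac2{N-1}+\frac{c_sc_{s'}}{(N-1)(N-3)}.$$

The middle term of (A5) thus has Frobenius norm $O_p\{\theta\log(1+nt_1)/\sqrt n+\theta t_1\}$. Moreover,

$$\mathbb E\Big\|\mathbf R_{t_1}-\sum_s\mathbf f_s\mathbf f_s^T\Big\|_F\le\mathbb E\sum_s\big|\,\|\mathbf f_s\|^2-1\big|\le2\theta t_1.$$

Applying the Hoffman–Wielandt inequality to this difference and to the Gram matrices in (A5), we obtain

$$\operatorname{dist}(\mathbf R_{t_1},\mathbf B_{t_1})=O_p\{\theta t_1+\theta\log(1+nt_1)/\sqrt n\}.\qquad\square$$

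### Appendix A.4. Proof of Theorem 1

**Proof.** (a) Take $t_0=t_1=1/\theta$. Since $\ell^2\le Cn/\theta$, Lemma 3 gives

$$\operatorname{dist}(\mathbf R_{1/\theta},\mathbf I_{p_{1/\theta}})^2=O_p(\theta)=o_p(\theta\ell).\tag{A6}$$

Lemma 2 gives $p_{1/\theta}=\{1+o_p(1)\}\theta\ell$ and

$$\operatorname{rank}(\mathbf R-\mathbf R_{1/\theta})=O_p\big(\theta+\min\{\rho\ell,\ \theta\log(2\theta)\}\big).\tag{A7}$$

The three assertions follow from $\mathbf R\ge\mathbf R_{1/\theta}$ and eigenvalue interlacing.

(b) We first assume only that $k\to\infty$, $k=o(\min(\theta,n))$ and $\rho=o(k)$. Take $t_0=\delta/k$ and $t_1=1/(\delta k)$. After division by $\theta^2/k$, the bound in Lemma 3 is of order at most

$$\delta+\frac{k^2}{\delta\theta^2}+\frac k\theta\log\frac1\delta+\frac{1+\rho}{\delta^2k}+\frac kn\log^2\Big(1+\frac n{\delta k}\Big).$$

For fixed $\delta$, every term except the first tends to zero. Let $\delta\to0$ sufficiently slowly. Then, using also Lemma 2,

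$$\operatorname{dist}(\mathbf R_{t_1},\mathbf B^*\oplus\mathbf I_{p_{t_0}})^2=o_p(\theta^2/k),\qquad\operatorname{rank}(\mathbf R-\mathbf R_{t_1})=o_p(k)+O_p\{\rho\log(1+n/k)\}.\tag{A8}$$

By (F1), Chebyshev's inequality and monotonicity, $jT_{j-1}\to2$ in probability uniformly on $k/D\le j\le Dk$, for each fixed $D>1$. Equation (3) gives

$$\mu_j(\mathbf B^*)=\{1+o_p(1)\}\,\theta/j\quad\text{uniformly on this range.}\tag{A9}$$

These values diverge, so they are also the corresponding eigenvalues of $\mathbf B^*\oplus\mathbf I_{p_{t_0}}$.

By (A8), only $o_p(k)$ indices $j$ in this range have $|\mu_j(\mathbf R_{t_1})-\mu_j(\mathbf B^*)|>\varepsilon\theta/k$. Monotonicity then gives $j\mu_j(\mathbf R_{t_1})/\theta\to1$ uniformly on $k/2\le j\le2k$. Under the hypothesis of (b), the rank in (A8) is $o_p(k)$, and interlacing completes the proof. $\square$

### Appendix A.5. Proof of Theorem 2

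**Proof.** Put $\kappa=\gamma n/(\theta\log n)$, so that $k=k_n=\theta\kappa/(1+\kappa)$. Define

$$\psi(v)=\frac{v^2}{(1+v)^2},\qquad\Phi(\mathbf B)=\sum_j\psi(\kappa\mu_j(\mathbf B)).$$

Then $M_n=k+\theta\ell\psi(\kappa)$. We use three properties:

- $\psi(cv)/\psi(v)$ lies between 1 and $c^2$.
- Adding a positive semi-definite matrix of rank $r$ increases $\Phi$ by an amount in $[0,r]$.
- $|\Phi(\mathbf B)^{1/2}-\Phi(\mathbf B')^{1/2}|\le\kappa\operatorname{dist}(\mathbf B,\mathbf B')$.

For $\mathbf K=\mathbf K_1$, Lemma 2 and interlacing give $\sum_ix_i^2=\{1+o_p(1)\}\Phi(\mathbf R)+O(q)$. Assuming $r_n=O(M_n)$, we shall prove

$$M_n-o_p(M_n)\le\Phi(\mathbf R)\le M_n+o_p(M_n)+O_p(r_n),\qquad\Big(\sum_ix_i\Big)^2=o_p(nM_n).\tag{A10}$$

Passing to subsequences, we may assume that $\kappa$ converges in $[0,\infty]$.

*Case 1: the limit is positive.* Here $k\asymp\theta=O(n/\log n)$, $\ell\to\infty$ and $M_n\sim\theta\ell\psi(\kappa)\asymp\theta\ell$. By (A6), $\Phi(\mathbf R_{1/\theta})=\{1+o_p(1)\}M_n$. By (A7), the remaining rank is $O_p(\theta+r_n)$, and $\theta=o(M_n)$. Also $\sum_ix_i\le\operatorname{rank}\mathbf R=O_p(M_n)$, and $M_n=o(n)$. This proves (A10).

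*Case 2: the limit is zero.* Here $k\sim\kappa\theta=\gamma n/\log n$ and $k=o(\theta)$. Since $\ell\le\log(1+n/k)$, we have $M_n=o\{k\log(1+n/k)\}$, and in particular $M_n=o(\theta\log\theta)$. The assumption $r_n=O(M_n)$ therefore forces $r_n=\rho\log(1+n/k)$ eventually, and $\rho=o(k)$.

Thus (A8) and (A9) apply, and

$$\Phi(\mathbf R_{t_1})^{1/2}=\{\Phi(\mathbf B^*)+p_{t_0}\psi(\kappa)\}^{1/2}+o_p(\sqrt k).$$

The indices $j<k/D$ contribute at most $k/D$ to $\Phi(\mathbf B^*)$. By (3) and (F1), the indices $j>Dk$ contribute at most $Ck^2\sum_{j>Dk}\mathbb ET_{j-1}^2\le Ck/D$ in expectation. Using (A9) on the remaining indices and letting $D\to\infty$, we obtain

$$\frac{\Phi(\mathbf B^*)}k\xrightarrow{p}\int_0^\infty\frac{dv}{(1+v)^2}=1.$$

Next, $|\log(1+nt_0)-\ell|\le|\log(\theta t_0)|$. By Lemma 2,

$$p_{t_0}\psi(\kappa)=\theta\ell\psi(\kappa)+O_p\{k\kappa(1+|\log\kappa|+|\log\delta|)\}.$$

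The error is $o_p(k)$ if $\delta\to0$ slowly enough. Hence $\Phi(\mathbf R_{t_1})=\{1+o_p(1)\}M_n$, and the rank bound in (A8) gives the first part of (A10).

For the second part, interlacing gives

$$\sum_ix_i\le\operatorname{rank}(\mathbf R-\mathbf R_{1/k})+\frac{\gamma n}p\,p_{1/k}=O_p\{k\log(1+n/k)\}.$$

Its square is $o_p(nk)$, and $k\le M_n$.

*Conclusion.* Since $J_n=\sum_ix_i^2-(\sum_ix_i)^2/\nu$, (A10) proves the assertions about $J_n$ for $\mathbf K_1$. For weighted kernels, $w_-\mathbf K_1\le\mathbf K_w\le\mathbf K_1$, so each $x_i$ changes by a factor in $[w_-,1]$. Hence $J_n\asymp_pM_n$. Lemma 1 gives the limit laws.

*Optimality.* Replace $\sigma_a^2$ by $\sigma_a^2(1+t/\sqrt{M_n})$. This leaves the law of the genotypes unchanged. Define $\tilde x_i$ like $x_i$, but from the eigenvalues of $\mathbf K$ itself. By interlacing, $\sum_i\tilde x_i^2=\sum_ix_i^2+O(q)=O_p(M_n)$. Taylor expansion gives the log-likelihood ratio of the full data as

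$$\frac t{2\sqrt{M_n}}\sum_i\tilde x_i(\xi_i^2-1)-\frac{t^2}{4M_n}\sum_i\tilde x_i^2+o_p(1),$$

with independent standard normal $\xi_i$.

Given the genotypes, the Kullback–Leibler divergences in both directions are $O_p(1)$. The two laws are therefore mutually contiguous, and the rate cannot be improved. Under (b), $\sum_i\tilde x_i^2/M_n\to1$, so the expansion is locally asymptotically normal with information $1/2$. The convolution theorem [21] then gives the variance bound $2h^2(1-h)^2$. $\square$

### Appendix A.6. Proof of Theorem 3

**Proof.** *Step 1: the normalization.* Put $Z=\sum_sw_s$. By concavity, $\sum_{b\in\Pi_t(u)}(|b|/N)^a\le N_t(u)^{1-a}$. Hence, for $t\le1$,

$$\mathbb E\sum_{\text{age}\le t}w_s\le\frac\theta2\int_0^t(3/v)^{1-a}\,dv\le C\theta t^a.\tag{A11}$$

With Lemma 2 this gives $Z=O_p(\theta)$.

For fixed small $t$, the number $p_1-p_t$ differs from $\theta\log(1/t)$ by at most $C\theta$ in expectation when $n$ is large. Among these SNPs, the expected number with $\pi_s\le t$ is at most $4\theta$. The expected number with $\pi_s>1/2$ is at most $\theta/2$, since only one block at a time can be that large. For small $t$, it follows that $Z\ge\theta(t/2)^a$ with probability close to one. Thus $Z\asymp_p\theta$.

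*Step 2: the upper bound.* Split the SNPs at age $1/k$. By Lemma 2 and (A11),

$$\sum_ix_i^2\le\sum_ix_i\le\operatorname{rank}(\mathbf R-\mathbf R_{1/k})+O_p(nk^{-a})=O_p(k).$$

In particular, $(\sum_ix_i)^2/\nu=o_p(k)$.

*Step 3: the lower bound.* Fix a small $\delta$, and let $t_0=\delta/k$ and $t_1=1/(\delta k)$. Write $\mathbf R_{t_1}-\mathbf R_{t_0}=\mathbf R'+\mathbf R''$, where $\mathbf R'$ uses the SNPs with $\delta^2/k\le\pi_s\le1/2$.

For large $n$, each of the following is $O_p(\delta k)$, with bounds uniform in $\delta$:

- the number of eigenvalues of $\mathbf R_{t_0}$ above $\theta/(4k)$, by Lemma 3 with both times equal to $t_0$;
- the number of eigenvalues of $\mathbf R''$ above $\theta/(4k)$, because $\mathbb E\operatorname{tr}\mathbf R''\le4\theta\delta+\theta t_1/2$;
- the rank of $\mathbf R-\mathbf R_{t_1}$, by Lemma 2.

By Theorem 1(b), $\mathbf R$ has at least $k$ eigenvalues above $3\theta/(4k)$ with probability tending to one. Weyl's inequalities then show that $\mathbf R'$ has at least $k/2$ eigenvalues above $\theta/(4k)$, with limiting probability tending to one as $\delta\to0$.

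Now $\mathbf K\ge(n/Z)\{\delta^2/(2k)\}^a\mathbf R'$ and $n=k^{1+a}$. Hence $k/2$ eigenvalues of $\mathbf K$ are bounded away from zero in probability, and $J_n\asymp_pk$. Lemma 1 and the contiguity argument of Appendix A.5 complete the proof. $\square$

### Appendix A.7. Proof of Theorem 4

**Proof.** A zero $x_i$ and an $x_j\ge c$ together contribute at least $c^2/2$ to $J_n$. Since $q$ is bounded, it suffices to find diverging numbers of zero eigenvalues of $\mathbf K$ and of eigenvalues bounded away from zero.

*Step 1: zero eigenvalues.* Freeze each lineage at its first mutation or recombination. Haplotypes frozen together are identical, and their partition is described by (F3) with $\vartheta=\theta+\rho$.

Let $m=\lceil\vartheta\rceil$. The first $m$ labels have total probability $1-e^{-\Gamma/\vartheta}$, where $\Gamma$ is a sum of $m$ independent standard exponential variables. This probability is bounded away from zero in probability. Hence $\asymp_pn$ individuals have all their $d$ labels among the first $m$. Conditionally, their label tuples are independent and identically distributed on $m^d$ values.

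Divide these individuals into groups of size $2\lceil m^{d/2}\rceil+1$. By the birthday bound, for which the uniform distribution is the worst case, each group independently contains two equal tuples with probability at least $1-e^{-2}$. The number of groups diverges because $m^d=o(n^2)$. Individuals with equal tuples have equal genotypes, and hence equal rows in $\mathbf K$. The nullity of $\mathbf K$ therefore diverges.

*Step 2: product and inner-product kernels.* Lemmas 2 and 3 with $t_0=t_1=1$ give $\|\mathbf R\|_F\le\sqrt p+O_p(\theta)=o_p(p)$. A constant genotype vector requires $c_s=N/2$, and there are only $O_p(\theta)$ such SNPs. Thus

$$\operatorname{tr}\mathbf K_1=n-o_p(n),\qquad\|\mathbf K_1\|_F=o_p(n).$$

If $r$ eigenvalues exceed $1/2$, then $\operatorname{tr}\mathbf K_1\le n/2+\sqrt r\,\|\mathbf K_1\|_F$. So $r\to\infty$ in probability. The first two cases follow from $\mathbf K_w\ge w_-\mathbf K_1$ and from $f[\mathbf K_1]\ge f'(0)\mathbf K_1$, the latter by the Schur product theorem.

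*Step 3: diagonal entries.* In the third case, assume without loss of generality that $c\le1$, and fix a large $D$. For $n^{-c/2}\le t\le n^{-c/4}$, call $(u,t)$ good if the block of $\Pi_t(u)$ containing haplotype 1 has size at most $Dnt$.

The expected size of this block is $1+(N-1)(1-e^{-t})\le3nt$. Two applications of Markov's inequality show that, with probability at least $1-6/D$, the good points have measure at least $(c/8)\log n$ under $du\,dt/t$.

Sum the reciprocal ages of the SNPs carried by haplotype 1 at good points. On the preceding event, this sum has conditional mean at least $(c/16)\theta\log n$ and conditional variance at most $\theta n^{c/2}=o(\theta^2)$. For large $n$, each such SNP of age $t$ has $c_s\le n/2$, so

$$z_{s1}^2\ge\frac1{8c_s}\ge\frac1{8Dnt}.$$

It follows that $K_{1,11}\ge c/(150D)$ with probability at least $1-6/D-o(1)$.

Let $W=\{i:c/(150D)\le K_{1,ii}\le2\}$. Exchangeability, Markov's inequality and $\operatorname{tr}\mathbf K_1\le n$ give $|W|\ge n/4$ with probability at least $1-24/D-o(1)$.

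*Step 4: distance kernels.* By Bernstein's theorem, $f(v)=\int e^{-bv}Q(db)$ for a finite measure $Q$. Since $f$ is nonconstant, $Q$ gives positive mass to some $[b_1,b_2]\subset(0,\infty)$. With $\mathbf D_b=\operatorname{diag}(e^{-bK_{1,ii}})$, the Schur product theorem gives

$$\mathbf K=\int\mathbf D_b\exp[2b\mathbf K_1]\mathbf D_b\,Q(db)\ \ge\ \mathbf K':=\int_{[b_1,b_2]}2b\,\mathbf D_b\mathbf K_1\mathbf D_b\,Q(db).$$

We have $\|\mathbf K'\|_F\le C\|\mathbf K_1\|_F=o_p(n)$. When $|W|\ge n/4$, we also have $\operatorname{tr}\mathbf K'\ge c_Dn$ for a constant $c_D>0$. As in Step 2, a diverging number of eigenvalues then exceed $c_D/2$. Letting $D\to\infty$ proves that $J_n\to\infty$ in probability. $\square$

## References

1. Yang, J.; Lee, S.H.; Goddard, M.E.; Visscher, P.M. GCTA: A tool for genome-wide complex trait analysis. *Am. J. Hum. Genet.* **2011**, *88*, 76–82.
2. Jiang, J.; Li, C.; Paul, D.; Yang, C.; Zhao, H. On high-dimensional misspecified mixed model analysis in genome-wide association study. *Ann. Stat.* **2016**, *44*, 2127–2160.
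3. Bonnet, A.; Gassiat, E.; Lévy-Leduc, C. Heritability estimation in high dimensional linear mixed models. arXiv:1404.3397.
4. Dicker, L.H.; Erdogdu, M.A. Flexible results for quadratic forms with applications to variance components estimation. arXiv:1509.04388.
5. Hu, X.; Li, X. Misspecification analysis of high-dimensional random effects models for estimation of signal-to-noise ratios. arXiv:2202.06400.
6. Shen, X.; Lu, Q. Consistency of restricted maximum likelihood estimators in high-dimensional kernel linear mixed-effects models with applications in estimating genetic heritability. *Mathematics* **2025**, *13*, 2363.
7. Steinsaltz, D.; Dahl, A.; Wachter, K.W. Statistical properties of simple random-effects models for genetic heritability. *Electron. J. Stat.* **2018**, *12*, 321–358.
8. Ma, R.; Dicker, L.H. The Mahalanobis kernel for heritability estimation in genome-wide association studies: Fixed-effects and random-effects methods. arXiv:1901.02936.
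9. Wang, J.; Lin, X. Heritability estimation using genetic similarity representation. arXiv:2609.06392.
10. McVean, G. A genealogical interpretation of principal components analysis. *PLoS Genet.* **2009**, *5*, e1000686.
11. Fan, C.; Mancuso, N.; Chiang, C.W.K. A genealogical estimate of genetic relationships. *Am. J. Hum. Genet.* **2022**, *109*, 812–824.
12. A genealogical interpretation of fixed and random effects models of complex traits. arXiv:2304.07790.
13. Bendikov, A.; Grigor'yan, A.; Pittet, C.; Woess, W. Isotropic Markov semigroups on ultra-metric spaces. *Russ. Math. Surv.* **2014**, *69*, 589–680.
14. Jiang, J. REML estimation: Asymptotic behavior and related topics. *Ann. Stat.* **1996**, *24*, 255–286.
15. Jiang, J. Wald consistency and the method of sieves in REML estimation. *Ann. Stat.* **1997**, *25*, 1781–1803.
16. Hudson, R.R. Properties of a neutral allele model with intragenic recombination. *Theor. Popul. Biol.* **1983**, *23*, 183–201.
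17. Griffiths, R.C.; Marjoram, P. An ancestral recombination graph. In *Progress in Population Genetics and Human Evolution*; Springer: New York, NY, USA, 1997; pp. 257–270.
18. Kingman, J.F.C. The coalescent. *Stoch. Process. Appl.* **1982**, *13*, 235–248.
19. Tavaré, S. Ancestral inference in population genetics. In *Lectures on Probability Theory and Statistics*; Lecture Notes in Mathematics 1837; Springer: Berlin, Germany, 2004.
20. Speed, D.; Hemani, G.; Johnson, M.R.; Balding, D.J. Improved heritability estimation from genome-wide SNPs. *Am. J. Hum. Genet.* **2012**, *91*, 1011–1021.
21. Ibragimov, I.A.; Has'minskii, R.Z. *Statistical Estimation: Asymptotic Theory*; Springer: New York, NY, USA, 1981.
22. Myers, S.R.; Griffiths, R.C. Bounds on the minimum number of recombination events in a sample history. *Genetics* **2003**, *163*, 375–394.
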